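# Unfolded spectral embedding is stable without rank, eigengap or logarithmic degree conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolded adjacency spectral embedding places the nodes of a dynamic network, at all times, in one space. Gallagher, Jones and Rubin-Delanchy proved it stable: nodes that behave alike receive asymptotically equal positions with the same error distribution. They require a kernel of finite rank, the exact embedding dimension, polylogarithmic degrees and a fixed number of snapshots. We prove stability for every measurable kernel with non-degenerate edge noise, every fixed dimension, and degrees that diverge arbitrarily slowly. The guarantee excludes a vanishing fraction of the nodes, which is unavoidable in this generality. It follows from a limit theorem that needs no eigengap and remains valid inside the noise spectrum: the embedding of a node is distributed like that of an independent copy, multiplied by a factor depending on the node only through its connection probabilities. We also give a finite-sample bound for long series, valid at any size and sparsity.

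## 1 Introduction

Suppose we observe undirected graphs $A^{(1)},\dots,A^{(T)}$ on $n$ nodes, and wish to compare the behaviour of any node at any time with that of any other. Unfolded adjacency spectral embedding (UASE) [2] assigns a vector $\hat Y_a\in\mathbb R^d$ to each *node-time* $a=(i,t)$, using a truncated singular value decomposition of $A=(A^{(1)}|\cdots|A^{(T)})$. Comparisons are meaningful only if node-times with the same connection probabilities are embedded alike. This is called cross-sectional stability when they share a time, and longitudinal stability when they share a node.

Gallagher, Jones and Rubin-Delanchy [1] established both properties under the dynamic latent position model
$$A^{(t)}_{ij}\overset{\rm ind}\sim{\rm Bernoulli}\{\rho f(Z_i^{(t)},Z_j^{(t)})\},\qquad i<j,\tag{1}$$
with independent, identically distributed trajectories $(Z_i^{(t)})_{t\le T}$, and $\rho=1$ or $\rho\to0$. They assume that $f$ has finite rank, that $d$ is the rank of the unfolded probability matrix, that $n\rho\gg\log^cn$ for some $c>1$, and that $T$ is fixed. They anticipate an extension to infinite rank, and leave aside the case of fixed $n$ and growing $T$.

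We leave the algorithm unchanged and remove these restrictions. The difficulty is that the retained singular vectors may then estimate nothing. Some may be pure noise, so perturbation theory around a population subspace cannot describe them.

Our main result, Theorem 1, identifies the error distribution nonetheless, for any kernel and any fixed $d$, as soon as $n\rho\to\infty$. That distribution depends on a node-time only through its connection probabilities, and stability follows. Theorem 2 gives the corresponding distributional statement for $T\to\infty$, with no condition on the model.

Section 2 illustrates the obstacles and Section 3 states the results. Section 4 relates them to earlier work, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Motivating examples

**Surplus coordinates have a different error law.** Take one Erdős–Rényi graph with fixed edge probability $p$, and let $u$ be its second singular vector. The second singular value is $(2+o(1))\sqrt{np(1-p)}$ [21]. The projections of the columns of $A$ on $u$ therefore have empirical variance close to $4p(1-p)$. The projection of an independent new column has variance $p(1-p)$. The usual approximation, which treats $u$ as independent of each column, is wrong by a factor of two in scale.

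**Symmetry alone does not give stability.** One might try to swap two columns of $A$ with equal means. For undirected graphs this changes the law of $A$, since every edge appears in two columns.

Take five nodes, $T=2$ and $d=1$. Edges $\{2,3\}$ and $\{2,4\}$ are present at time 1, and $\{3,5\}$ at time 2. The only other possible edge is $\{1,2\}$, whose indicators $x,y$ at the two times are independent fair coins. Node 1 behaves identically at both times, and
$$AA^\top=(2+x+y)e_2e_2^\top+(xe_1+e_3+e_4)(xe_1+e_3+e_4)^\top+ye_1e_1^\top+e_3e_3^\top+e_5e_5^\top .$$
If $x=y$, the two positions of node 1 agree. If $(x,y)=(1,0)$, the leading eigenvector is orthogonal to $e_2$ and both positions are zero. If $(x,y)=(0,1)$, it is $e_2$ and only the second position is non-zero. Hence
$$\mathbb P(\hat Y_{(1,2)}\neq0)-\mathbb P(\hat Y_{(1,1)}\ne0)=1/4 .$$

**Some nodes can be unstable.** Let $T=1$ and $d=5$. Nodes 1 and 2 connect to every node with probability $1/2$, and other pairs connect with probability $1/100$. Then $A$ is a centred Erdős–Rényi matrix plus a matrix of rank at most five, up to a bounded diagonal term. Thus $\sigma_6^2\le n/25$ with probability tending to one [21]. For $x=(e_1-e_2)/\sqrt2$ we have $\|Ax\|^2=(1/4+o(1))n$. Writing $v_k$ for the right singular vectors, it follows that $\sum_{k\le5}\sigma_k^2(v_k^\top x)^2\ge n/5$. Since $\sigma_1\le n$,
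$$\|\hat Y_1-\hat Y_2\|^2=2\sum_{k\le5}\sigma_k(v_k^\top x)^2\ge2/5 .$$
Two identical nodes stay apart. A theorem covering every dimension must therefore allow exceptional nodes.

## 3 Theoretical background and results

Let $P^{(t)}\in[0,\rho]^{n\times n}$ be symmetric and deterministic, with $\rho\le1$. The graphs have no loops, and the variables $A^{(t)}_{ij}\sim{\rm Bernoulli}(P^{(t)}_{ij})$, for $i<j$ and $t\le T$, are independent. The diagonal of $P^{(t)}$ is arbitrary. Under (1) we condition on the latent positions and use $\rho f$ on the diagonal too.

Write $P=(P^{(1)}|\cdots|P^{(T)})$, $N=nT$ and $\Delta=N\rho$. We call the column $P_a$ the *profile* of $a$. Positions that are exchangeable in the sense of [1] have equal profiles. "With high probability" means with probability tending to one.

For fixed $T$ we assume:

- **(A1)** $n\rho\to\infty$.
- **(A2)** $\sum_{j,a}P_{ja}(1-P_{ja})\ge cn^2\rho$ for a constant $c>0$.
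- **(A3)** $\sigma_{r_n}(P)=o(\sqrt{n\rho})$ for some $r_n=o(n)$.

Under (1), condition (A3) holds almost surely for **every measurable $f$**. So does (A2), unless the latent positions determine the edges. Both facts are checked in the Appendix.

> **Algorithm 1** (UASE [2]). Compute the $d$ leading singular values $\Sigma={\rm diag}(\sigma_1,\dots,\sigma_d)$ of $A$, with left and right singular vectors $U$ and $V$. Return the rows $\hat Y_a$ of $V\Sigma^{1/2}$. Signs and ties may be resolved in any way.

Since $\hat Y_a=\Sigma^{-1/2}U^\top A_a$, we have
$$\hat Y_a=\bar Y_a+\rho^{1/2}\Sigma^{-1/2}\xi_a,\qquad \bar Y_a=\Sigma^{-1/2}U^\top P_a,\qquad \xi_a=\rho^{-1/2}U^\top(A_a-P_a).$$
The centre $\bar Y_a$ replaces the aligned noise-free embedding of [1], and makes sense for every $d$. Equal profiles have equal centres, and the matrix multiplying $\xi_a$ is common to all node-times. It remains to find the law of the standardised error $\xi_a$.

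Put $s_{ja}=P_{ja}(1-P_{ja})/\Delta$. For ${\rm Im}\,z>0$, the equations
$$\frac1{m_j}=z-\sum_as_{ja}m_a,\qquad \frac1{m_a}=z-\sum_js_{ja}m_j\tag{2}$$
have a unique solution with negative imaginary parts [16]. Let $\lambda_k=\sigma_k/\sqrt\Delta$. For a profile $p$ and $\omega>0$, define
$$\gamma(p,z)=\frac1\Delta\sum_jp_j(1-p_j)m_j(z),\qquad K(p)={\rm diag}\left(\frac{\lambda_k}{\lambda_k-{\rm Re}\,\gamma(p,\lambda_k+\mathrm i\omega)}\right)_{k\le d}.$$
An entry is set to one if its denominator vanishes. Let $x$ have independent ${\rm Bernoulli}(p_j)$ entries, independent of $A$. Define $\nu_p$ to be the conditional law, given $A$, of
$$\rho^{-1/2}\{K(p)U^\top x-U^\top p\}.\tag{3}$$

A *test array* is a deterministic family of 1-Lipschitz functions $\psi_a:\mathbb R^d\to[-1,1]$, one for each node-time. We measure the fit of (3) by
$$\mathcal D=\sup_\psi\ \mathbb E\left|\frac1N\sum_a\Big\{\psi_a(\xi_a)-\int\psi_a\,d\nu_{P_a}\Big\}\right| .$$
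Because $\psi_a$ may vary with $a$, this controls individual error laws as well as point clouds.

**Theorem 1.** *Fix $T$ and $d$, and assume (A1)–(A3). There is a deterministic sequence $\omega=\omega_n\to0$ for which $\mathcal D\to0$. The same holds if the $d$ singular triples are selected from the first $\bar d_n=o(n)$ by any data-dependent rule.*

In the first example of Section 2, (2) is the semicircle equation, and at the spectral edge the formula for $K$ gives the factor two. For long series no factor is needed.

**Theorem 2.** *Take $K\equiv I$ in (3). For all $n,T,\rho,P$ and $d\le n$,*
$$\mathcal D\le C\big(dT^{-1/4}+\sqrt{d/n}\big),$$
*where $C$ is universal. The last term can be omitted if each $P^{(t)}$ has zero diagonal.*

Embedded positions have natural scale $\sqrt\rho$. The next result shows that the errors are smaller than this for $d=o(\sqrt{n\rho})$, and that this range is sharp in mean square.

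**Proposition 3.** *Fix $T$, assume (A1)–(A3), and let $d=d_n=o(n)$. With high probability,*
$$\frac1N\sum_a\|\hat Y_a-\bar Y_a\|\le C\sqrt\rho\,\Big(\frac d{\sqrt{n\rho}}\Big)^{1/2}.$$
*If $n\rho\gg\log n$, the same bound holds for the root mean square. If $P$ has at most $d/2$ distinct columns, the root mean square is at least a constant multiple of this bound, for any choice of centres depending only on the profile.*

Gaussian errors appear whenever the retained singular values dominate $\sqrt{n\rho}$. Put $D(p)=\rho^{-1}{\rm diag}\{p_j(1-p_j)\}$. Let $d_{\rm BL}$ be the distance between laws defined by 1-Lipschitz functions bounded by one.

**Proposition 4.** *Fix $T$ and $d$, and assume (A1)–(A3).*

1. *If the smallest retained $\lambda_k$ tends to infinity in probability, Theorem 1 holds with $\nu_p=\mathcal N(0,\bar U^\top D(p)\bar U)$, where $\bar U=PV\Sigma^{-1}$.*
2. *Suppose $n\rho\gg\log n$ and $\sigma_d(P)\ge cn\rho$. Then, with high probability,*
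$$\max_a\|\hat Y_a-\bar Y_a\|\le C\sqrt{\log(n)/n}.$$
*There is also a deterministic matrix $U_*$, with a bounded number of orthonormal columns, such that for every deterministic sequence of node-times $a$,*
$$\xi_a=O^\top\xi^*_a+o_P(1),\qquad d_{\rm BL}\big({\rm law}(\xi_a^*),\,\mathcal N(0,U_*^\top D(P_a)U_*)\big)\to0 .$$
*The matrix $O=U_*^\top U$ is common to all node-times, and $O^\top O\to I$ in probability.*

Part 2 covers the setting of [1], where no node has to be excluded. It allows infinite rank and needs no gap after $\sigma_d(P)$. In general, Section 2 leads us to the following notion.

**Definition 5.** UASE is *stable at almost every node* if there are $\epsilon_n\to0$ and a deterministic set of $o(N)$ node-times such that all $a,b$ outside this set with $P_a=P_b$ have:

1. *Equal positions:* $\mathbb P(\|\hat Y_a-\hat Y_b\|>\epsilon_n\sqrt\rho)\le\epsilon_n$.
2. *Equal error distributions:* $d_{\rm BL}({\rm law}(\xi_a),{\rm law}(\xi_b))\le\epsilon_n$.

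Both cross-sectional and longitudinal pairs are included.

**Corollary 6.** *For fixed $T$ and any fixed $d$, UASE is stable at almost every node under (A1)–(A3). Moreover, if two deterministic groups of at least $cN$ node-times all share one profile, the empirical distributions of their errors $\xi_a$ are within $o_P(1)$ in $d_{\rm BL}$. Both statements about error distributions also hold, for fixed $d$, whenever the bound in Theorem 2 tends to zero.*

In a dynamic stochastic block model, two communities that merge thus produce point clouds of the same location and shape. The same is true of an unchanged community observed at two times. This persists when $d$ is too small or too large.

## 4 Comparison

The table lists the closest guarantees.

| Work | Model | Dimension | Conclusion |
|---|---|---|---|
| Gallagher et al. [1] | Finite rank, polylogarithmic degree | Equal to the rank | Uniform error, Gaussian law, stability |
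| Tang and Cape [7] | One graph, any rank, $n\rho\gtrsim\log n$ | At an eigengap $\gtrsim\sqrt{n\rho}$ | Uniform error, Gaussian law |
| Liu et al. [9] | One graph, low rank, $n\rho\gg\log n$ | At most the rank | Uniform error |
| Taing and Levin [8] | One weighted graph, low rank, equal variances | Misspecified | Uniform error bounds |
| Theorem 1 | Any kernel, $n\rho\to\infty$ | Any fixed $d$ | Error law and stability at almost every node |
| Theorem 2 | Any $P$ and sparsity, large $T$ | $d=o(T^{1/4})$ | Error law at almost every node |

Extensions of UASE to attributes, Laplacians and point processes [4, 5, 6] retain low-rank models. Davis, Gallagher, Lawson and Rubin-Delanchy [3] state exact exchangeability for unfolded embeddings of any dimension, which is the closest claim to ours. Their argument requires the law of $A$ to be invariant under a swap of columns. This is true for directed graphs with independent entries. The five-node example shows that the exact statement fails for undirected graphs. Corollary 6 supplies an asymptotic replacement for UASE.

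Yang et al. [22] proposed a model for surplus coordinates on the basis of simulations. Edge eigenvectors are known to be Gaussian for homogeneous sparse matrices [10]. Backhausz and Szegedy [11] used entropy to treat approximate eigenvectors of regular graphs. Neither theorem covers general profiles or the repeated entries of an unfolded matrix.

Several ideas in our proofs are borrowed. The factor $K$ is an Onsager correction from the cavity method [13], and is analogous to the shrinkage of predicted principal component scores [12]. Uniform control of projections when the dimension is small relative to the sample size appears in [14]. Proposition 4(2) is a leave-one-out argument in the style of [15].

The new step is to delete many nodes at once. At spectral resolution $\omega$, deleting a random fraction $\eta\ll\omega$ barely changes the resolvent representation of a singular vector. Near or above the spectral edge, that representation has only $o(\omega n)$ degrees of freedom. We can therefore choose $\eta$ so that the deleted columns are too few to move the vector, yet too numerous for it to overfit them.

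## 5 Conclusion

The stability of UASE does not depend on recovering a population subspace. It holds for arbitrary kernels, misspecified dimensions and slowly diverging degrees. Theorem 1 gives neither a rate nor an explicit $\omega_n$. Obtaining these, and characterising the exceptional nodes, remain open.

## A Appendix

### Preliminaries

Unmarked norms are Euclidean or operator norms.

**Lemma 7.** *Let $x_1,\dots,x_q$ be independent random vectors and let $\psi_l:\mathbb R^d\to\mathbb R$ be 1-Lipschitz. Put*
$$\Xi=\sup_Y\Big|\sum_l\{\psi_l(Y^\top x_l)-\mathbb E\psi_l(Y^\top x_l)\}\Big|,$$
*where $Y$ ranges over matrices with $d$ columns of norm at most one. Then $\mathbb E\Xi\le6d(\sum_l\mathbb E\|x_l\|^2)^{1/2}$. If $|\psi_l|\le1$, then also $\mathbb P(\Xi>\mathbb E\Xi+s)\le e^{-s^2/(2q)}$.*

*Proof.* For independent signs $\epsilon_l,\epsilon_{lk}$, the vector contraction inequality [18] states that
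$$\mathbb E\sup_Y\sum_l\epsilon_l\psi_l(Y^\top x_l)\le\sqrt2\,\mathbb E\sup_Y\sum_{l,k}\epsilon_{lk}(Y^\top x_l)_k.$$
The right side is at most $\sqrt2d(\sum_l\mathbb E\|x_l\|^2)^{1/2}$. Both one-sided suprema in $\Xi$ are non-negative, since $Y=0$ is allowed. Symmetrising each proves the first claim. The second is the bounded differences inequality [19]. $\square$

From now on, except in the proof of Theorem 2, $T$ is fixed and (A1)–(A3) hold.

**The symmetric dilation.** Let $\mathcal I=[n]\times\{0,\dots,T\}$, where $(j,0)$ labels row $j$ of $A$ and the other indices label its columns. For $x\in\mathbb C^{\mathcal I}$, write $x_i\in\mathbb C^{T+1}$ for the block of node $i$, and $\iota_i$ for the inclusion of that block. Set
$$J_t=e_0e_t^\top+e_te_0^\top,\qquad H=\Delta^{-1/2}\sum_tA^{(t)}\otimes J_t,\qquad M=\mathbb EH .$$
A singular triple $(\sigma,u,v)$ gives $w=(u,v)$ with $\|w\|^2=2$ and $Hw=\lambda w$, where $\lambda=\sigma/\sqrt\Delta$. The rows of $M$ have norm at most $\sqrt\rho$. Since $\|P-\mathbb EA\|\le\rho\sqrt T$, (A3) gives a deterministic decomposition $M=M'+M''$ with ${\rm rank}\,M'=o(n)$ and $\|M''\|=o(1)$.

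**Hubs.** Let $\mathcal H$ be the set of nodes whose degree, summed over time, exceeds $2\Delta$. Let $\Pi$ be the projection that sets their blocks to zero, and put
$$W=\Pi(H-M)\Pi,\qquad R=H-M-W .$$
Every column of $W$ has $\ell^1$ norm at most $3\sqrt\Delta$.

Let $\mathcal H^+$ consist of the hubs and their neighbours. By Chernoff's bound, a given degree exceeds $2\Delta-T$ with probability at most $e^{-c\Delta}$. Hence $\mathbb P(i\in\mathcal H^+)\le(1+\Delta)e^{-c\Delta}$. For an index $\alpha$ at node $i$,
$$\|Re_\alpha\|_1\le\Delta^{-1/2}\{(\deg i+\Delta)1_{i\in\mathcal H^+}+\Delta|\mathcal H|/n\}.$$
Since $\mathbb E(\deg i)^4\le C\Delta^4$, the Cauchy–Schwarz and Markov inequalities give the first two of the following bounds with high probability, after decreasing $c$:
$$|\mathcal H|\le ne^{-c\Delta},\qquad\sum_\alpha\|Re_\alpha\|_1^2\le ne^{-c\Delta},\qquad\|W\|\le C_0 .\tag{4}$$
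For the third we use [17, Theorem 1.1]. For a graph with independent edge probabilities at most $\rho$, it gives the following with probability at least $1-1/n$. After deleting the edges at any set of at most $10/\rho$ vertices, the adjacency matrix is within $C(\sqrt{n\rho}+\sqrt{d'})$ in norm of the original mean, where $d'$ is the remaining maximum degree. Apply this to each snapshot with the set $\mathcal H$, and then project by $\Pi$.

**The limiting spectrum.** Regard $(s_{ja})$ as a symmetric matrix on $\mathcal I$. Its entries are at most $1/N$ and its row sums at most one. By [16, Theorem 2.1], there are symmetric probability measures $\mu_\alpha$ on $[-2,2]$ with
$$m_\alpha(z)=\int\frac{\mu_\alpha(dx)}{z-x},\qquad\frac1{|\mathcal I|}\sum_\alpha|m_\alpha(z)|^2\le\frac4{|z|^2}.\tag{5}$$
Put $\gamma_\alpha=\sum_\beta s_{\alpha\beta}m_\beta$, so that $\gamma_a(z)=\gamma(P_a,z)$. Since $|\mathcal I|\le2N$, we have $|\gamma_\alpha|\le4/|z|$.

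We work along any subsequence on which $|\mathcal I|^{-1}\sum_\alpha\mu_\alpha$ converges weakly, say to $\mu$. Let $\lambda_*=\max{\rm supp}\,\mu$. Expanding (2) at infinity gives $\int x^2d\mu_\alpha=\sum_\beta s_{\alpha\beta}$. So (A2) bounds $\lambda_*$ below by a positive constant independent of the subsequence.

By (5), $|\int(z-x)^{-1}d\mu|\le2/|z|$. Let $z$ approach a real point above $\lambda_*$, and let that point decrease to $\lambda_*$. Monotone convergence gives
$$\int\frac{\mu(dx)}{\lambda_*-x}\le\frac2{\lambda_*}.\tag{6}$$
For small $\omega>0$ define
$$h(x)=\min\Big\{1,\frac\omega{(\lambda_*-x)_+}\Big\},\qquad\theta=\omega+\frac1\omega\int h^2d\mu,\qquad\eta=\omega\sqrt\theta .$$
For $x<\lambda_*$, the function $h^2/\omega$ is at most $1/(\lambda_*-x)$ and tends to zero with $\omega$. By (6) and dominated convergence, $\theta\to0$ as $\omega\to0$.

Fix a small $\omega$. Constants $C$ do not depend on $\omega$, whereas $C_\omega$, $c_\omega$ and $o(1)$ terms may. On the half-line
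$$\mathcal L=\{\lambda+\mathrm i\omega:\lambda\ge\lambda_*-\omega\}$$
we have $\omega/|z-x|\le2h(x)$ for all real $x$. Consequently, uniformly on $\mathcal L$,
$$|\gamma_\alpha|\le C,\qquad|{\rm Im}\,\gamma_\alpha|\le8\theta+o(1).\tag{7}$$

**Resolvents.** For $S\subset[n]$, let $W^S$ be the principal submatrix of $W$ on the nodes outside $S$. Functions of $W^S$ are padded with zeros. Put $G^S=(z-W^S)^{-1}$ and $G=G^\emptyset$. For $i\notin S$ set
$$W_i=W\iota_i,\qquad Q_i^S=W_i^\top G^{S\cup i}W_i,\qquad L_i^S=\iota_i+G^{S\cup i}W_i .$$
The diagonal blocks of $W$ vanish, so Schur's formula gives
$$G^S_{ii}=(z-Q_i^S)^{-1},\quad L_i^S=G^S\iota_i(z-Q_i^S),\quad G^S-G^{S\cup i}=L_i^S\iota_i^\top G^S,\quad W_i^\top L_i^S=Q_i^S.\tag{8}$$
Let $\Gamma_i={\rm diag}(\gamma_{(i,0)},\dots,\gamma_{(i,T)})$. Call $i$ *good for $S$* if $\sup_{z\in\mathcal L}\|Q_i^S-\Gamma_i\|\le C_1\sqrt\theta$, where $C_1$ is a sufficiently large constant.

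**Lemma 8.** *Let $\bar d=o(n)$. There is an event $\Omega$ of high probability on which (4) holds, ${\rm tr}\,h(W)^2\le Cn\omega\theta$, and $\lambda_{\bar d}\ge\lambda_*-\omega$. It can be chosen so that, for every deterministic $S$ with $|S|\le\eta n$ and every $i\notin S$,*
$$\mathbb P(\Omega,\ i\text{ is not good for }S)\le C_\omega e^{-c_\omega\Delta}.$$

*Proof.* Define $\mathcal S_i[X]=\sum_{j,t}s_{j,(i,t)}J_tX_{jj}J_t$. Then
$$\|\mathcal S_i[X]\|\le\frac1n\sum_j\|X_{jj}\|\le\frac{{\rm rank}(X)\|X\|}n.\tag{9}$$
For $\mathbf m={\rm diag}(m_\alpha)$, direct multiplication gives $\mathcal S_i[\mathbf m]=\Gamma_i$ and $\mathbf m_{ii}=(z-\Gamma_i)^{-1}$.

Fix $z$. Let $X$ be the matrix $\Pi G^{S\cup i}\Pi$ computed using the hubs of the network with $i$ removed. It is independent of the edges at $i$, and equals $\Pi G^{S\cup i}\Pi$ when $i\notin\mathcal H^+$. On that event,
$$Q_i^S=\iota_i^\top(H-M)X(H-M)\iota_i.$$
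The right side has mean $\mathcal S_i[X]$ given the edges not at $i$. Each of its entries is a quadratic form $x^\top Bx$, where $x$ lists the centred edge variables at $i$ divided by $\sqrt\Delta$. Here $\|B\|\le1/{\rm Im}\,z$ and $\mathbb E\|x\|^2\le1$.

Symmetrise $B$ and write it as a combination of four real positive semidefinite matrices. For each such matrix $B_0$, the function $\|B_0^{1/2}x\|$ is convex and $(\Delta\,{\rm Im}\,z)^{-1/2}$-Lipschitz in the edge indicators. Talagrand's inequality [19] says that a convex 1-Lipschitz function of independent $[0,1]$ variables deviates from its median by more than $s$ with probability at most $4e^{-s^2/4}$. Thus $x^\top Bx$ is within any fixed $\epsilon$ of its conditional mean, except with probability exponentially small in $\Delta$.

By (8), $G-\Pi G^{S\cup i}\Pi$ has rank at most $C(|S|+1+|\mathcal H|)$. Using (9), we obtain
$$\|Q_i^S-\Gamma_i\|\le\epsilon+\frac{C(|S|+1+|\mathcal H|)}{n\,{\rm Im}\,z}+\delta(z),\qquad\delta(z)=\frac1n\sum_j\|G_{jj}-\mathbf m_{jj}\|,\tag{10}$$
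except with probability $C_{\epsilon,z}e^{-c_{\epsilon,z}\Delta}$.

Now $G_{ii}-\mathbf m_{ii}=G_{ii}(Q_i^\emptyset-\Gamma_i)\mathbf m_{ii}$. For ${\rm Im}\,z\ge2$, averaging over $i$ gives $\delta\le\delta/4+\epsilon+o_P(1)$. Hence $\delta(z)\to0$ in probability for these $z$.

The functions $G_{ii}-\mathbf m_{ii}$ are analytic and bounded by $2/{\rm Im}\,z$. By Montel's theorem and the identity theorem, for each $z$ and $\epsilon$ there are finitely many $z_l$ with ${\rm Im}\,z_l\ge2$ such that every such function $F$ satisfies $\|F(z)\|\le\epsilon+C_{\epsilon,z}\sum_l\|F(z_l)\|$. So $\delta(z)\to0$ in probability throughout the upper half-plane.

The spectral distribution of $W$ therefore converges to $\mu$ in probability. This gives the trace bound, and shows that a positive proportion of the eigenvalues of $W$ exceed $\lambda_*-\omega/2$. Since $M'+R$ has rank $o(n)$ and $\|M''\|=o(1)$, Weyl's inequality gives the bound on $\lambda_{\bar d}$.

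Finally, when $\|W\|\le C_0$, the functions $Q_i^S$, $\Gamma_i$ and $\delta$ are $C_\omega$-Lipschitz on $\mathcal L$ and uniformly $O(1/|z|)$ at infinity. Up to an error $\sqrt\theta$, it suffices to control them on a finite grid independent of $n$. Include in $\Omega$ the event that $\delta\le\sqrt\theta$ on this grid. Then apply (10) with $\epsilon=\sqrt\theta$, using $\eta/\omega=\sqrt\theta$. $\square$

**Negligible vectors.** Call a random $x\in\mathbb C^{\mathcal I}$ *negligible* if $\|x\|=O_P(1)$ and, for every fixed $k$,
$$\inf_{x=x'+x''}\big(\|x'\|+\Delta^kn^{-1/2}\|x''\|_1\big)\to0\quad\text{in probability}.$$
A vector of norm $O_P(1)$ supported on $O_P(ne^{-c_\omega\Delta})$ nodes is negligible. Negligibility is preserved by sums, by bounded block-diagonal matrices, and by $W$ and $W^S$, whose $\ell^1$ operator norms are at most $3\sqrt\Delta$.

It is also preserved by $zG^S(z)$ and $G^S(z)$, for random $S$ and random $z\in\mathcal L$. Indeed, on $[-C_0,C_0]$ the functions $x\mapsto z/(z-x)$ are bounded by $C/\omega$ and are $C_\omega$-Lipschitz. By Jackson's approximation theorem, on $\Omega$,
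$$\|zG^S\|\le C/\omega,\qquad\inf_{\deg\pi\le\tau}\|zG^S-\pi(W^S)\|\le C_\omega/\tau,\tag{11}$$
where $\pi$ ranges over polynomials. For fixed $\tau$ the approximating polynomials have bounded coefficients, so they preserve negligibility. Letting $\tau\to\infty$ proves the assertion.

### Proof of Theorem 1

For a selected triple $(\sigma,u,v)$ put $z=\lambda+\mathrm i\omega$, which lies in $\mathcal L$ on $\Omega$. Working one coordinate at a time, define
$$g_a={\rm Re}\,\gamma_a(z),\qquad b_a=\frac{u^\top P_a}{\lambda\sqrt\rho},\qquad\zeta_a=\Big(1-\frac{g_a}\lambda\Big)\xi_a-g_ab_a .\tag{12}$$
Inside a test function, $\zeta_a$ denotes the vector of all $d$ coordinates. Let $\zeta_a'=\rho^{-1/2}U^\top(x-P_a)$, where $x$ is an independent column with profile $P_a$, and let $\mathbb E'$ average over $x$.

Steps 1–5 show that, for any deterministic list $\Psi$ of $e^{o(n)}$ test arrays,
$$\mathbb E\max_{\psi\in\Psi}\Big|\frac1N\sum_a\{\psi_a(\zeta_a)-\mathbb E'\psi_a(\zeta_a')\}\Big|\le C\theta^{1/4}+o(1).\tag{13}$$
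The $o(1)$ term depends on the list only through its size. We work on $\Omega$, whose complement contributes $o(1)$.

**Step 1: a resolvent representation.** Put $\phi=\mathrm i\omega w+Mw$, so that $(z-W)w=\phi+Rw$. By (4), $\|Rw\|_1\le(2ne^{-c\Delta})^{1/2}$. Also $\|Mw\|_\infty\le\sqrt{2\rho}$. Therefore
$$\|Mw\|^2=\langle Mw,(\lambda-W)w-Rw\rangle\le C\lambda\|Mw\|+o(1).$$
It follows that $\|Mw\|+\|Rw\|\le C\lambda$. In particular $Rw/z$ is negligible and $N^{-1}\sum_ab_a^2\le C$.

For $a=(i,t)$ we have
$$\xi_a=\sqrt N(Ww+Rw)_a-\rho^{-1/2}P^{(t)}_{ii}u_i,\qquad\sqrt Nw_a=\xi_a/\lambda+b_a.\tag{14}$$
Consequently
$$\frac1N\sum_a\big|\zeta_a-\sqrt N\{(Ww)_a-g_aw_a\}\big|=o(1),\qquad\frac1N\sum_a|\zeta_a|\le C.\tag{15}$$

**Step 2: random deletion.** Define $F(S)=G^S(z)\phi$. Let $i_1,i_2,\dots$ be a uniform ordering of the nodes, independent of $A$. Put $S_l=\{i_1,\dots,i_l\}$ and $q=\lfloor\eta n\rfloor$. We claim that for $l\in\{q-1,q\}$,
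$$F(S_l)=w+\varepsilon_l+\text{a negligible vector},\qquad\mathbb E[1_\Omega\|\varepsilon_l\|^2]\le C\sqrt\theta.\tag{16}$$

Start from $F^0=w$. If $i=i_{l+1}$ is good for $S_l$, set $F^{l+1}=F^l-L_i^{S_l}F_i^l$. This sets block $i$ to zero and leaves the blocks in $S_l$ unchanged. Otherwise set $F^{l+1}=F^l$ and call $i$ *frozen*.

The matrix $(z-W)L_i^S$ vanishes on rows outside $S\cup i$. By induction, $(z-W)F^l=\phi+Rw$ outside $S_l$. If $y$ is the restriction of $F^l$ to $S_l$, this means that
$$F^l=F(S_l)+y+G^{S_l}(Wy+Rw).\tag{17}$$

For good $i$, (7) gives $\|Q_i^S\|\le C$. The identity $G^*G=-{\rm Im}\,G/\omega$, applied to $G^{S\cup i}$, gives
$$\|L_i^S\|^2\le1+\|Q_i^S\|/\omega\le C/\omega.$$
With the second identity in (8) and with (11), this yields, for any $x$,
$$\Big\|\sum_{i\text{ good}}L_i^Sx_i\Big\|\le\frac C\omega\|x\|,\qquad\sum_{i\text{ good}}\|L_i^Sx_i\|^2\le\frac C\omega\|x\|^2 .$$
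The next node is uniform among at least $n/2$ nodes. Expanding the square, we find that $e_l=\mathbb E[\|F^l-w\|^2\mid A]$ satisfies
$$e_{l+1}\le e_l+\frac C{n\omega}(1+e_l),\qquad e_0=0.$$
Thus $e_l\le\exp(C\eta/\omega)-1\le C\sqrt\theta$ for $l\le q$.

In particular $\|y\|=O_P(1)$. The vector $y$ is supported on the frozen nodes, whose expected number on $\Omega$ is at most $C_\omega ne^{-c_\omega\Delta}$ by Lemma 8. So the last two terms of (17) are negligible. This proves (16) with $\varepsilon_l=F^l-w$.

**Step 3: the cavity equation.** Take $S=S_{q-1}$ and $i\notin S$. By (8),
$$W_i^\top F(S\cup i)-\{(Ww)_i-\Gamma_iw_i\}=\big(W(F(S)-w)\big)_i-Q_i^S(F(S)-w)_i-(Q_i^S-\Gamma_i)w_i .$$
For any vector $x$,
$$\frac1n\sum_i\min(1,\sqrt N\|x_i\|)\le C\min(\|x\|,n^{-1/2}\|x\|_1).$$
The left side is subadditive in $x$, and its expectation tends to zero when $x$ is negligible. Apply this to the three terms above, restricted to good $i$, and use (16). The other nodes form a vanishing fraction in expectation.

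Now take real parts, use (15), and put $i=i_q$. This node is uniform outside $S_{q-1}$. It is also uniform in $S_q$, given $A$ and $S_q$. Writing $S=S_q$ from now on, we conclude that
$$\mathbb E\,\frac1{qT}\sum_{a\in S\times[T]}\min\big\{1,\ |\zeta_a-\sqrt N(W\,{\rm Re}F(S))_a|\big\}\le C\theta^{1/4}+o(1).\tag{18}$$

**Step 4: $F(S)$ lies near a small ellipsoid.** Write
$$F(S)=\mathrm i\omega G^Sw+G^SM'w+G^SM''w.$$
The last term has norm $o(1)$. Since $\omega/|z-x|\le2h(x)$, the real part of the first is $h(W^S)y_1$ for some $\|y_1\|\le3$.

Choose $\tau_n\to\infty$ with $\tau_n\,{\rm rank}\,M'=o(n)$. Let $\Pi_S'$ project on the span of the ranges of $(W^S)^kM'$, $0\le k\le\tau_n$, where the zeroth power is the projection onto nodes outside $S$. This span has dimension $o(n)$. By (11) and $\|M'w/z\|\le C$, the real part of the second term is within $o(1)$ of a vector in this span of norm at most $C/\omega$.

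Hence, for the matrix $B=C\,(h(W^S)\,|\,\omega^{-1}\Pi_S')$, there is a vector $y$ with
$$\|y\|\le1,\qquad\|{\rm Re}F(S)-By\|=o(1).\tag{19}$$
Since $h^2$ is non-negative and non-decreasing, Cauchy interlacing gives
$$\|B\|_F^2\le C\,{\rm tr}\,h(W)^2+o(n)\le C_2n\omega\theta.\tag{20}$$
The matrix $B$ does not depend on the singular triple. It is determined by $S$, $\mathcal H$ and the edges with both ends outside $S$, and its rows in $S$ vanish.

**Step 5: averaging over the deleted columns.** Condition on $S$ and on the edges outside $S$. Fix a candidate hub set of size at most $ne^{-c\Delta}$; there are $e^{o(n)}$ candidates. Construct $\Pi$ and $B$ from it, replacing $B$ by zero if $\|B\|_F^2>C_2n\omega\theta$. The vectors
$$x_a=\sqrt N\,B^\top\Pi(H-M)e_a,\qquad a\in S\times[T],$$
are conditionally independent, because $x_{(i,t)}$ involves only the edges at time $t$ from $i$ to nodes outside $S$. They satisfy $\mathbb E\|x_a\|^2\le\|B\|_F^2$.

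Apply Lemma 7 and take a union bound over the candidates and over $\Psi$. With high probability, simultaneously for all candidates, all $\psi\in\Psi$ and all $Y$,
$$\frac1{qT}\Big|\sum_{a\in S\times[T]}\{\psi_a(Y^\top x_a)-\mathbb E'\psi_a(Y^\top x_a')\}\Big|\le C\sqrt{\frac{\omega\theta}\eta}+o(1)=C\theta^{1/4}+o(1).$$
Here $x_a'$ is formed from an independent column with profile $P_a$.

Take the true hub set, and let $Y$ collect the $d$ vectors in (19). For $a$ not at a hub, $y^\top x_a=\sqrt N(WBy)_a$. Hubs form a vanishing fraction of $S$. By (18) and (19), we may replace $Y^\top x_a$ by $\zeta_a$ at an expected cost $C\theta^{1/4}+o(1)$.

Next, $(I-\Pi)w$ is negligible. By (16) and (19), $\Pi By-w$ equals $\Pi\,{\rm Re}\,\varepsilon_q$ plus a negligible vector. For any $r\in\mathbb R^n$,
$$\mathbb E'|\rho^{-1/2}r^\top(x-P_a)|\le\min(\|r\|,2\sqrt\rho\|r\|_1).\tag{21}$$
Since $\sqrt\rho\le\Delta n^{-1/2}$, we may replace $Y^\top x_a'$ by $\zeta_a'$ at the same cost.

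This proves (13) with the average restricted to $S\times[T]$. Given $A$, the summands in (13) are fixed and bounded, and $S$ is a uniform sample of $\lfloor\eta n\rfloor$ nodes. By Hoeffding's inequality for sampling without replacement and a union bound over $\Psi$, the two averages differ by $o(1)$ in expected maximum. This proves (13).

**Step 6: solving for $\xi_a$.** Put $\kappa_a=(1-g_a/\lambda)^{-1}$. By (12), $\xi_a=\kappa_a(\zeta_a+g_ab_a)$ in each coordinate. By (3), $\nu_{P_a}$ is the conditional law of the same expression with $\zeta_a'$ in place of $\zeta_a$.

Let $\Lambda=\theta^{-1/12}$. If $|1-g_a/\lambda|<1/\Lambda$, then (7) gives
$$|1/m_a|=|z-\gamma_a|\le\lambda/\Lambda+C\theta\le2\lambda/\Lambda$$
for small $\omega$ and large $n$. By (5), this occurs for at most a fraction $C/\Lambda^2$ of the node-times. At that cost, replace $\kappa_a$ by $\chi(1-g_a/\lambda)$, where $\chi(x)=1/x$ for $|x|\ge1/\Lambda$ and $\chi(x)=\Lambda^2x$ otherwise. This function is Lipschitz and bounded by $\Lambda$.

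The resulting affine maps depend on the data only through $\lambda$ and the vector $b=(b_a)$, for each coordinate. Round $\lambda\in[\lambda_*-\omega,N]$ to a grid of mesh $1/n$, which changes $g_a$ by at most $C_\omega/n$. By (A3) and Step 1, $b/\sqrt N$ is within $o(1)$ of a ball of radius $C$ in a deterministic space of dimension $o(n)$. Round it to an $o(1)$-net of that ball with $e^{o(n)}$ points. By (15) and (21), these roundings change the averages in $\mathcal D$ by $o(1)$.

Composing a test array with the rounded affine maps, and dividing by $\Lambda$, gives a deterministic list of $e^{o(n)}$ test arrays. Writing $\mathcal D_n(\omega)$ for the discrepancy, (13) yields
$$\limsup_n\mathcal D_n(\omega)\le C(\Lambda\theta^{1/4}+\Lambda^{-2})\le C\theta^{1/6}$$
along our subsequence. Every subsequence has a further subsequence to which this argument applies. Hence $\inf_{\omega>0}\{\omega+\mathcal D_n(\omega)\}\to0$, and approximate minimisers provide $\omega_n$. $\square$

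### Proof of Theorem 2

Partition the nodes into $q=\lceil\sqrt T\rceil$ cells of size at most $\lceil n/q\rceil$, some possibly empty. For $a=(i,t)$ write
$$\rho^{-1/2}(A_a-\mathbb EA_a)=x_a+x_a^-+x_a^+ .$$
The three terms retain the entries $j$ outside the cell of $i$, inside it with $j<i$, and inside it with $j>i$.

The $N$ vectors $x_a^-$ are independent, and $\sum_a\mathbb E\|x_a^-\|^2\le Nn/q$. For fixed $Y$ with $d$ columns of norm at most one, $\sum_a\mathbb E\|Y^\top x_a^-\|^2\le Nd/q$. Lemma 7, applied to the Euclidean norm, gives
$$\mathbb E\sup_Y\frac1N\sum_a\|Y^\top x_a^-\|\le\sqrt{d/q}+6d/\sqrt{qT}.$$
The same holds for $x_a^+$ and for independent copies. Discarding these terms therefore costs at most $Cd/\sqrt q$.

For each cell $S$, the vectors $x_a$ with $a\in S\times[T]$ are independent, and $\mathbb E\|x_a\|^2\le n$. By Lemma 7, the remaining discrepancy is at most
$$\frac{6d}N\sum_S\sqrt{|S|Tn}\le6d\sqrt{q/T}.$$
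Both bounds are $O(dT^{-1/4})$. A non-zero $P^{(t)}_{ii}$ changes $\xi_a$, and its independent counterpart, by at most the norm of row $i$ of $U$ in conditional mean. These row norms average to at most $\sqrt{d/n}$. $\square$

### Proof of Proposition 3

Lemma 8 and the lower bound on $\lambda_*$ give $\sigma_d\ge c\sqrt\Delta$ with high probability. Apply (14) to all $d$ coordinates together. By (4) and Cauchy–Schwarz, the average norms of its three terms are at most $C\sqrt d$, $C\sqrt d\,e^{-c\Delta/2}$ and $\sqrt{d/n}$. The upper bound follows from
$$\|\hat Y_a-\bar Y_a\|\le(\rho/\sigma_d)^{1/2}\|\xi_a\|.$$
If $n\rho\gg\log n$, then $\mathcal H$ is empty and $R=0$ with high probability. The other two estimates hold in root mean square.

For the lower bound, let $\Pi_0$ project onto the vectors in $\mathbb R^N$ that are constant on each class of equal profiles. Its rank is at most $d/2$. The sum of squared distances to any admissible centres is at least
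$$\|(I-\Pi_0)V\Sigma^{1/2}\|_F^2\ge\sigma_d(d-{\rm rank}\,\Pi_0)\ge cd\sqrt\Delta/2 .$$
Divide by $N=\Delta/\rho$. $\square$

### Proof of Proposition 4

**Part 1.** Since $|g_a|\le4/\lambda\to0$ and $N^{-1}\sum_ab_a^2\le C$, we may replace $\nu_{P_a}$ by the conditional law of $\zeta_a'$. Let $\bar u=Pv/\sigma$. Up to a vector of norm $o(1)$, the difference $u-\bar u$ is the row part of $(Ww+Rw)/\lambda$, which is negligible. By (21), we may replace $U$ by $\bar U$.

Now $\|\bar u\|\le C$ and $\|\bar u\|_\infty\le\sqrt\rho/\lambda$. Given $A$, the vector $\rho^{-1/2}\bar U^\top(x-p)$ is thus a sum of independent centred terms whose maximal size tends to zero, with bounded total variance. Lindeberg's theorem applies uniformly in $p$.

**Part 2.** There are no hubs with high probability, so in this part we take $W=H-M$. By Weyl's inequality, the retained $\lambda_k$ lie in an interval $I=[c\sqrt\Delta,C\sqrt\Delta]$. For real $z\in I$ put $X=G(z)M$ and $X^i=G^{\{i\}}(z)M$, setting the latter to zero if $\|W^{\{i\}}\|>C_0$. Then $w=X(\lambda)w$, and $X^i$ is independent of $W_i$.

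Let $X_i$ denote a block row and put $x_*=\max_i\|X_i\|_F$. When $\|W\|\le C_0$, (8) gives
$$X-X^i=L_i^\emptyset X_i,\qquad W_i^\top X=W_i^\top X^i+Q_i^\emptyset X_i,\qquad\|Q_i^\emptyset\|\le C/z.\tag{22}$$
In particular, the rows of $X^i$ have norm at most $Cx_*$.

Bernstein's inequality in Hilbert space [20] bounds a sum of independent centred vectors, of total variance $v$ and individual norms at most $b$, by $C(\sqrt{vs}+bs)$ with probability at least $1-2e^{-s}$. Apply it conditionally on $X^i$, with $s=10\log n$. Since $\Delta\gg\log n$, with high probability
$$\|W_i^\top X\|_F\le Cx_*\sqrt{\log n}$$
for all $i$ and all $z$ in a grid of $I$ with mesh $1/n$.

The identity $zX=M+WX$ now gives $zx_*\le C\sqrt\rho+Cx_*\sqrt{\log n}$. Hence
$$x_*\le Cn^{-1/2},\qquad\max_i\|W_i^\top X\|_F\le C\sqrt{\log(n)/n}.$$
These bounds extend to all of $I$, because $\|M\|_F\le C\sqrt\Delta$ makes $X$ a $C$-Lipschitz function of $z$ in Frobenius norm. By (14), $\max_a\|\xi_a\|\le C\sqrt{\log n}$. Since $\sigma_d\ge cn\rho/2$, the uniform bound follows.

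Fix $a=(i,t)$ and write $W_a=We_a$. The Neumann series gives
$$W_a^\top X^i=\sum_{l\ge0}z^{-l-1}W_a^\top(W^{\{i\}})^lM.$$
Given $W^{\{i\}}$ of norm at most $C_0$, the expectation of $\sqrt N\|W_a^\top(W^{\{i\}})^lM\|$ is at most $C_0^l\|M\|_F$. After multiplication by $\sqrt N$, the terms with $l\ge1$ therefore contribute $O_P(\Delta^{-1/2})$, uniformly on $I$. Put $E_a=A_a-\mathbb EA_a$. By (14) and (22), each coordinate satisfies
$$\xi_a=\rho^{-1/2}E_a^\top(\mathbb EA)v/\sigma+o_P(1).\tag{23}$$

We have $\sigma_k(\mathbb EA)\le Cn\rho/\sqrt k$. By the pigeonhole principle, there is a bounded $d'\ge d$ with $\sigma_{d'}(\mathbb EA)-\sigma_{d'+1}(\mathbb EA)\ge c'n\rho$. Let $U_*,V_*$ contain the first $d'$ singular vectors of $\mathbb EA$. Since $\|A-\mathbb EA\|\le C_0\sqrt\Delta$, Wedin's theorem places $u$ and $v$ within $C\Delta^{-1/2}$ of their respective spans. This gives $O^\top O\to I$.

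Since $\|\rho^{-1/2}E_a^\top\mathbb EA\|/\sigma=O_P(1)$, we may replace $v$ in (23) by $V_*V_*^\top v$. Moreover,
$$(\mathbb EA)V_*V_*^\top v/\sigma=U_*U_*^\top(\mathbb EA)v/\sigma=U_*\{U_*^\top u+o_P(1)\}.$$
This proves the expansion with $\xi_a^*=\rho^{-1/2}U_*^\top E_a$. The rows of $U_*$ have norm at most $\rho\sqrt N/\sigma_{d'}(\mathbb EA)\le Cn^{-1/2}$. The summands of $\xi_a^*$ are therefore $O(\Delta^{-1/2})$, and its covariance is $U_*^\top D(P_a)U_*+o(1)$. Lindeberg's theorem completes the proof. $\square$

### Proof of Corollary 6

Choose each $\psi_a$ to nearly attain the distance between ${\rm law}(\xi_a)$ and $\mathbb E\nu_{P_a}$, with a positive sign. This shows that
$$\frac1N\sum_ad_{\rm BL}\big({\rm law}(\xi_a),\mathbb E\nu_{P_a}\big)\le\mathcal D\to0 .$$
Proposition 3 gives $N^{-1}\sum_a\mathbb E\min(1,\|\hat Y_a-\bar Y_a\|/\sqrt\rho)\to0$. By Markov's inequality, both summands tend to zero uniformly outside a deterministic set of size $o(N)$. If $P_a=P_b$, then $\bar Y_a=\bar Y_b$ and $\nu_{P_a}=\nu_{P_b}$. The triangle inequality gives both parts of Definition 5.

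For a group with profile $p$, take $\psi_a=\psi$ on the group and zero elsewhere. The integrals of $\psi$ against its empirical distribution and against $\nu_p$ differ by $o_P(1)$. The empirical distribution has bounded first moment with high probability, by the proof of Proposition 3. A cut-off test function transfers this tightness to $\nu_p$. A finite net of Lipschitz functions on a large ball then gives convergence in $d_{\rm BL}$. Both groups are close to the same $\nu_p$, and hence to each other.

Under Theorem 2 the arguments for the error distributions are the same. Tightness then comes from $\int\|x\|^2d\nu_p\le d$. $\square$

### Verification of (A2) and (A3) under model (1)

By the strong law for U-statistics, (A2) holds almost surely, except in two cases. Either $f$ vanishes almost everywhere at every time, or $\rho=1$ and $f\in\{0,1\}$ almost everywhere at every time. In both cases the latent positions determine the edges.

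If $\rho\to0$, then $\sigma_r(P)^2\le Tn^2\rho^2/r$, and $r=\lceil n\sqrt\rho\rceil$ gives (A3).

If $\rho=1$, fix $\epsilon>0$. At each time, approximate $f$ within $\epsilon$ in $L^2$ of the product latent distribution by a bounded kernel of finite rank. By the same strong law, almost surely for large $n$, the matrix $P$ is the sum of a matrix of bounded rank and one of squared Frobenius norm at most $2T\epsilon^2n^2$. Thus $\sigma_{\lceil2\epsilon n\rceil}(P)^2\le2T\epsilon n$ eventually. Letting $\epsilon\to0$ sufficiently slowly gives (A3). $\square$
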